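\documentclass[oneside,12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[A Critical Angle for Linear Statistics of Zeros]
{A Critical Angle for the Linear Statistics of Zeros of Polynomials and Their Derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary: 30C15, 60F05; secondary: 30C85, 31A15, 41A55}

\begin{abstract}
Let $K$ be a finite union of analytic arcs which form no cusps and do not separate the plane, and let $\theta\le\pi$ be its smallest angle. For polynomials of degree $n$ with zeros in $K$, we determine the largest possible difference between a linear statistic of the zeros and the same statistic of the zeros of the $k$th derivative, with $k$ fixed. For test functions of H\"older smoothness $s\in[1,2]$, with $(s,\theta)\ne(1,\pi)$, its exact order is $1$ if $s\theta>\pi$, $\log n$ if $s\theta=\pi$, and $n^{(1-s\theta/\pi)(1-\theta/2\pi)}$ if $s\theta<\pi$. For $s=2$ it follows that central limit theorems at scale $\sqrt n$ pass from the zeros to the critical points, for all random polynomials with zeros in $K$, if and only if $\theta>(5-\sqrt{17})\pi/4$.
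\end{abstract}

\maketitle

\section{Introduction}

On a probability space $(\Omega,\mathcal F,\mathbf P)$, consider random polynomials $p_n$ of degree $n$. Fix $k\ge1$. For $n>k$, write $Z_1,\dots,Z_n$ for the zeros of $p_n$ and $X_1,\dots,X_{n-k}$ for those of $p_n^{(k)}$. We ask when a limit theorem for $\sum f(Z_j)$ forces the same limit theorem for $\sum f(X_j)$.

One kind of answer uses the randomness. R.~Pemantle and I.~Rivin \cite{pr} conjectured, and Z.~Kabluchko \cite{k} proved in general, that the critical points inherit the law of large numbers from independent and identically distributed zeros. S.~O'Rourke and N.~Williams \cite{ow} showed, for $k=1$ and $f\in C_c^2$, that the two sums differ by $O(\log n)$ with high probability, under a growth hypothesis on the zeros and an anti-concentration hypothesis on $p_n'/p_n$. They deduced a central limit theorem for independent zeros with a common bounded planar density and finite mean.

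Another kind of answer uses only the location of the zeros, and so applies to every model at once. For real zeros, interlacing bounds the difference of the two sums whenever $f$ has bounded variation. I-S.~Hu and C.-C.~Chang \cite{hc} proposed to transfer all limit theorems in such a deterministic way, including the central limit theorem and the law of the iterated logarithm. They considered zeros in a strip about the real line and analytic test functions. For other sets, V.~Totik \cite{t} proved that uniformly bounded zeros and their critical points have the same limit distribution if the support of the limit distribution of the zeros has connected complement. This makes the difference $o(n)$, which says nothing about fluctuations. The Blaschke-type conditions of S.~Favorov and L.~Golinskii \cite{fg} control the distances from the critical points to a smooth arc containing the zeros. They do not control the distribution along the arc, and they exclude corners.

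It is therefore natural to ask what becomes of the transfer principle of \cite{hc} when the line is bent or branches. We show that, for smooth test functions, curvature and obtuse corners are harmless, while an acute corner costs a power of $n$, which we compute. The zeros will lie in a compact set $K$ with the following properties.

\smallskip
{\bf A1}. $K$ is a finite union of analytic arcs, that is, images of compact segments under maps conformal near those segments. Two arcs can meet only at a common endpoint, and they leave it in different directions.

{\bf A2}. $\mathbb C\setminus K$ is connected.
\smallskip

Let $\theta\in(0,\pi]$ be the smallest angle between two arcs at a common endpoint, with $\theta=\pi$ if no two arcs meet. For $f:\mathbb C\to\mathbb R$ put $\|f\|_1=\sup|f|+\operatorname{Lip}f$ and
\[
\|f\|_s=\|f\|_1+\sup_{z\ne w}\frac{|\nabla f(z)-\nabla f(w)|}{|z-w|^{s-1}},\qquad 1<s\le2 .
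\]
For a polynomial $p$ of degree $n$ define
\[
\Lambda_p(f)=\sum_{j=1}^nf(Z_j)-\sum_{j=1}^{n-k}f(X_j).
\]
Let $D_n$ be the supremum of $|\Lambda_p(f)|$ over all $f$ with $\|f\|_s\le1$ and all $p$ of degree $n$ with zeros in $K$. For random polynomials and numbers $a_n>0$, set
\[
L_n(f)=\frac1{a_n}\sum_{j=1}^nf(Z_j),\qquad L_n^{(k)}(f)=\frac1{a_n}\sum_{j=1}^{n-k}f(X_j),
\]
and let $\bar L_n(f)$, $\bar L_n^{(k)}(f)$ be these variables minus their expectations.

\begin{theorem}\label{t1}
Assume {\bf A1} and {\bf A2}. Fix $k\ge1$ and $s\in[1,2]$ with $(s,\theta)\ne(1,\pi)$. Then, with constants depending only on $K$, $k$ and $s$,
\[
D_n\asymp\begin{cases}1,&s\theta>\pi,\\ \log n,&s\theta=\pi,\\ n^\gamma,&s\theta<\pi,\end{cases}
\qquad\text{where}\quad\gamma=\Big(1-\frac{s\theta}{\pi}\Big)\Big(1-\frac{\theta}{2\pi}\Big).
\]
In the last two cases this order is attained by the single function $|z-a|^s$, cut off away from the convex hull of $K$, where $a$ is a corner of angle $\theta$.
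\end{theorem}

\begin{theorem}\label{t2}
In the setting of Theorem \ref{t1}, let $p_n$ be any random polynomials with zeros in $K$, let $\|f\|_s<\infty$, and let $a_n/D_n\to\infty$. If $L_n(f)$ converges almost surely, in probability, in $L^q$ or in law, then $L_n^{(k)}(f)$ converges to the same limit in the same sense. The two sequences also have the same limit points at every point of $\Omega$. The same holds for $\bar L_n(f)$ and $\bar L_n^{(k)}(f)$.
\end{theorem}

\begin{theorem}\label{t3}
Assume {\bf A1} and {\bf A2}, fix $k\ge1$ and $s\in[1,2]$, and take $a_n=\sqrt n$. Put
\[
\theta_s=\frac{2s+1-\sqrt{4s^2+1}}{2s}\,\pi .
\]
If $\theta>\theta_s$, then for all random polynomials with zeros in $K$ and all $f$ with $\|f\|_s<\infty$, convergence in law of $\bar L_n(f)$ implies convergence of $\bar L^{(k)}_n(f)$ to the same law. If $\theta\le\theta_s$, there are such polynomials and such an $f$ for which $\bar L_n(f)$ converges to a non-degenerate normal law and $\bar L_n^{(k)}(f)$ does not converge to that law.
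\end{theorem}

\begin{remark}
We have $\theta_2=(5-\sqrt{17})\pi/4\approx39.46^\circ$ and $\theta_1=(3-\sqrt5)\pi/2\approx68.75^\circ$. When $\theta<\pi$, the case $s=1$ of Theorem \ref{t1} says that the largest Wasserstein distance between the empirical measures of the $Z_j$ and of the $X_j$ has order $n^{\gamma-1}$. For zeros on a cross this is $n^{-5/8}$.
\end{remark}

\begin{remark}
Both sides of the corner enter the exponent. Put
\begin{equation}\label{exps}
\alpha=\frac\pi\theta,\qquad\alpha'=\frac{\pi}{2\pi-\theta},\qquad N=n^{\alpha/(\alpha+\alpha')}=n^{1-\theta/2\pi}.
\end{equation}
Informally, the narrow side can hold about $r^{-\alpha}$ critical points at distance $r$ from the corner. If it does, $p$ is nearly constant there, and the wide side then allows only about $nr^{\alpha'}$ zeros within distance $r$. The two counts agree when both equal $N$, and then $Nr^s=n^\gamma$.
\end{remark}

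Section 2 contains the estimates for the upper bound, and Section 3 constructs extremal polynomials. The theorems are proved in Section 4, which ends with some remarks.

\section{A comparison inequality}

Throughout, $B_t=\{|z|<t\}$ and $\delta(z)=\dist(z,K)$. Positive constants $c,C$ may depend on $K,k,s$, but not on $n$, $p$ or the scale $r$. Let $p$ have degree $n>k$ and zeros in $K$, and put
\[
H=\frac{(n-k)!}{n!}\,\frac{p^{(k)}}{p}=\prod_{j=0}^{k-1}\frac{p^{(j+1)}}{(n-j)\,p^{(j)}} .
\]
Then $\Lambda_p(f)=-\frac1{2\pi}\int\Delta f\,\log|H|\,d^2z$ for $f\in C_c^2$. We start from a classical weak-type inequality.

\begin{proposition}[see {\cite[Section 5.6]{be}}]\label{weak}
If $G(z)=\frac1l\sum_{j=1}^l(z-w_j)^{-1}$ with arbitrary $w_j\in\mathbb C$, then $\{x\in\mathbb R:|G(x)|>t\}$ has length at most $C/t$, where $C$ is absolute.
\end{proposition}

The same bound holds on an analytic arc $\Gamma=\sigma(I)$, with a constant depending on $\Gamma$. Indeed, poles away from $\Gamma$ contribute a bounded amount, and $\frac{\sigma'(x)}{\sigma(x)-\sigma(w)}-\frac1{x-w}$ is bounded for $x\in I$ and $w$ near $I$. Integrating this bound for each of the $k$ factors of $H$ gives
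\begin{equation}\label{line}
\int_\Gamma\log^+|\rho^kH|\,|dz|\le C_\Gamma\, k\rho\qquad(\rho>0).
\end{equation}

We work near one point of $K$ at a time. Move that point to $0$ and dilate by a large fixed factor. Then $K\cap\overline B_{100}$ consists of arcs $\sigma([0,x])$ running from $0$ to $\partial B_{100}$, where each $\sigma$ is conformal on $B_{200}$ and as close to a rotation as we please. We call this normalization a \emph{chart}, and the components $S$ of $B_{100}\setminus K$ its \emph{sectors}. Write the opening of $S$ at $0$ as $\pi/\alpha_S$, so that $1/2\le\alpha_S\le\alpha$.

Let $\psi$ map $S$ conformally onto the upper half-plane, sending $0$ to $0$ and a point of the circular side to $\infty$. Warschawski's theorem on corners \cite[Theorem 3.9]{po} and Koebe's theorem give
\begin{equation}\label{psi}
|\psi|\asymp|z|^{\alpha_S},\quad|\psi'|\asymp|z|^{\alpha_S-1},\quad\Im\psi\asymp|z|^{\alpha_S-1}\delta(z)\qquad(|z|\le10).
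\end{equation}
On the rest of $\partial S$ the quotient $|\psi'|/(1+|\psi|^2)$ is bounded, because the other two corners are nearly right angles. Let $g$ be the Green function of $S$, and let $Pb$ be the Poisson integral of a function $b$ on $\partial S$, a slit being counted twice. Put
\[
[\Phi]_r=\frac1{r^2}\int_{S\cap\{r/4<|z|<4r\}}\Phi\,d^2z,\qquad\kappa(r,t)=\min(r/t,t/r).
\]

\begin{lemma}\label{sector}
Let $0<r,t\le1$.

{\rm(a)} If $\Phi\ge0$ is superharmonic in $S$, then
\[
\Phi(z)\ge c\,[\Phi]_r\,\kappa(r,|z|)^{\alpha_S}\,\delta(z)/|z|\qquad(z\in S,\ |z|\le4).
\]
In particular $[\Phi]_t\ge c\,\kappa(r,t)^{\alpha_S}[\Phi]_r$.

{\rm(b)} If $b\ge0$, then $[Pb]_r\le C\int_{\partial S}b(\zeta)\,\kappa(r,|\zeta|)^{\alpha_S}\,|d\zeta|/|\zeta|$.
\end{lemma}

\begin{proof}
The Green function $g_0$ of the half-plane satisfies
\begin{equation}\label{green}
\frac{2\,\Im w\,\Im\xi}{(|w|+|\xi|)^2}\le g_0(w,\xi)\le\min\Big\{\frac{2\,\Im\xi}{|w-\xi|},\frac{2\,\Im w\,\Im\xi}{|w-\xi|^2}\Big\}.
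\end{equation}
By the upper bounds, the mean of $g_0(\cdot,\xi)$ over the half-disc of radius $\rho$ is at most $C\rho\,\Im\xi/(\rho+|\xi|)^2$. By the lower bound, $g_0(w,\xi)$ is at least $c\,\kappa(\rho,|w|)\,\Im w/|w|$ times this mean. This inequality extends to Green potentials and their increasing limits, hence to all non-negative superharmonic functions. By \eqref{psi}, $[\Phi]_r$ is at most a constant times the mean of $\Phi\circ\psi^{-1}$ over a half-disc of radius $\rho\asymp r^{\alpha_S}$. This proves (a). The mean over that half-disc of the Poisson kernel with pole $x$ is at most $C\rho/(\rho+|x|)^2$. Substituting $x=\psi(\zeta)$ proves (b).
\end{proof}

In a chart put $h(z)=z^kH(z)$. Since $H$ is an average of products of $k$ terms $(z-Z_j)^{-1}$, we have
\begin{equation}\label{triv}
|h(z)|\le(|z|/\delta(z))^k,\qquad h(\infty)=1 .
\end{equation}
So the functions $k^{-1}\log|h|$ are subharmonic and locally uniformly bounded above on $\widehat{\mathbb C}\setminus K$, and they vanish at $\infty$. This set is connected by {\bf A2}, so the compactness theorem for subharmonic functions gives
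\begin{equation}\label{L1}
\int_E\big|\log|h|\big|\,d^2z\le C_E\,k\qquad\text{for compact }E\subset\mathbb C\setminus K .
\end{equation}

\begin{lemma}\label{dec}
In each sector $\log|h|=U_S-\Phi_S$, where
\[
U_S=P\log^+|h|,\qquad\Phi_S=P\log^-|h|+\sum_{X_j\in S}g(\cdot,X_j).
\]
For $0<r\le1$ and $z\in S$ with $|z|\le1$,
\[
[U_S]_r\le C,\qquad U_S(z)\le C(|z|/\delta(z))^2,\qquad[\Phi_S]_r\le Cr^{-\alpha_S}.
\]
\end{lemma}

\begin{proof}
The identity is the Poisson--Jensen formula for the rational function $h$. By \eqref{line}, the integral of $\log^+|h|\,|d\zeta|/|\zeta|$ over $\partial S\cap\{\rho/2<|\zeta|\le\rho\}$ is bounded uniformly in $\rho$. Summing over dyadic $\rho$ in Lemma \ref{sector}(b) gives the first bound. The second follows from the mean value property on the disc of radius $\delta(z)/2$ about $z$. Finally, \eqref{L1} shows that $\Phi_S\le C$ at some point of a fixed closed disc in $S\cap B_1$, and Lemma \ref{sector}(a) gives the third bound.
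\end{proof}

The next lemma takes the place of interlacing along an arc.

\begin{lemma}\label{flat}
Let $v$ be meromorphic near $\overline B_4$, with $\nu$ poles in $B_4$, all real. Let $\lambda$ be the counting measure of its zeros minus that of its poles. Suppose that $A\ge1$ and
\[
\int_{B_4}\big|\log|v|\big|\,d^2z+\int_{-4}^4\log^+|v|\,dx\le A .
\]
If $f$ is supported in $B_1$ and $\|f\|_s\le1$, then $|\int f\,d\lambda|$ is at most $CA$ for $s>1$, and at most $CA\log(2+\nu/A)$ for $s=1$.
\end{lemma}

\begin{proof}
If $F$ is continuous with compact support in $B_4$ and $\Delta F=b_1\,d^2z+b_2\,dx|_{\mathbb R}$ with bounded $b_1,b_2$, then
\begin{equation}\label{gf}
2\pi\int F\,d\lambda=\int b_1\log|v|\,d^2z+\int b_2\log|v|\,dx .
\end{equation}
Let $\chi\in C_c^\infty(B_4)$ satisfy $0\le\chi\le1$ and $\chi=1$ on $B_3$. Taking $F=\chi$ shows that $v$ has at most $\nu+CA$ zeros in $B_3$. For $F=\chi|\Im z|$ we have $b_2=2\chi$ and the poles do not contribute, so
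\begin{equation}\label{bl}
\sum_{w\in B_3,\ v(w)=0}|\Im w|+\int_{-3}^3\big|\log|v|\big|\,dx\le CA .
\end{equation}

Now let $f$ be supported in $B_2$, with $|f|\le1$, $|\nabla f|\le1$ and $\nabla f$ H\"older continuous. Let $u$ be the bounded harmonic extension of $f|_{\mathbb R}$ to both half-planes, and put $M=1+\sup|\nabla u|$. Take $F=\chi_1u$, where $\chi_1\in C_c^\infty(B_3)$ equals $1$ on $B_2$. Then $|b_1|,|b_2|\le CM$ and $|f-F|\le CM|\Im z|$. Hence \eqref{gf} and \eqref{bl} give $|\int f\,d\lambda|\le CMA$.

Up to sign, the boundary values of $\nabla u$ are $(f|_{\mathbb R})'$ and its Hilbert transform. Thus $M\le C$ if $s>1$ and $\|f\|_s\le1$. For $s=1$, mollify $f$ at scale $\varepsilon=A/(A+\nu)$. This changes $\int f\,d\lambda$ by at most $\varepsilon(2\nu+CA)\le CA$. The mollified function has second derivatives bounded by $C/\varepsilon$, so $M\le C\log(2/\varepsilon)$.
\end{proof}

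Let $\nu(t)$ be the number of zeros of $p$ in $B_t$, and put $A(r)=1+\sum_S[\Phi_S]_r$. By Lemmas \ref{sector} and \ref{dec}, for $r\le1$,
\begin{equation}\label{A}
A(r)\le Cr^{-\alpha},\quad A(r/2)\le CA(r),\quad\int_{r/4<|z|<4r}\big|\log|h|\big|\,d^2z\le Cr^2A(r).
\end{equation}
Our comparison inequality states that, if $f$ is supported in $r/2\le|z|\le2r$ and $\|f(r\,\cdot)\|_s\le1$, then
\begin{equation}\label{comp}
|\Lambda_p(f)|\le\begin{cases}CA(r),&s>1,\\ CA(r)\log\big(2+\nu(4r)/A(r)\big),&s=1.\end{cases}
\end{equation}
To prove it, cover the support by a bounded number of sets $\phi(B_{1/2})$ with $\phi(\overline B_4)\subset\{r/4<|z|<4r\}$. Near $K$ take $\phi(w)=\sigma(x+crw)$ with $x$ real, so that $\phi(B_4)\cap K=\phi((-4,4))$. Elsewhere take $\phi(w)=z_0+c'rw$, with $\delta\ge c'r$ on $\phi(B_4)$. By \eqref{line}, \eqref{triv} and \eqref{A}, Lemma \ref{flat} applies to each $v=h\circ\phi$ with $A=CA(r)$. A partition of unity gives \eqref{comp}.

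The last lemma of this section shows that a large value of $A(r)$ forces $p$ to have few zeros near the corner.

\begin{lemma}\label{key}
Let $\theta<\pi$, $r\le1$ and $1\le T\le\min(A(r),n)$. Then $\nu(8r)\le CnT^{-\alpha'/\alpha}$.
\end{lemma}

\begin{proof}
Since $\nu\le n$, we may assume that $T$ exceeds a large constant. Then some sector has $[\Phi_S]_r\ge cT$. Rotate so that its bisector at $0$ is the positive axis. Put $R=c_0rT^{1/\alpha}$, where $c_0\le1$ is so small that $R\le1$; this is possible by \eqref{A}. We have $10^3\le R/r\le n$. Define
\[
E=\Big\{te^{i\vartheta}:\ r\le t\le R,\ |\vartheta|\le\frac\theta2-\frac\theta4\Big(\frac tR\Big)^{1/4}\Big\}.
\]
By the choice of chart we may assume that, at modulus $t\le1$, the sides of $S$ deviate from their tangents at $0$ by an angle of at most $\theta t/8$. Hence $E\subset S$, and $\delta(z)\ge c|z|x^{-1/4}$ on $E$, where $x=R/|z|$. Since $\alpha_S\le\alpha$ and $\alpha>1$, Lemmas \ref{sector}(a) and \ref{dec} give
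\[
\log|h(z)|\le Cx^{1/2}-cx^{\alpha-1/4}\le C-k\log x\qquad(z\in E).
\]
Therefore $|p^{(k)}|\le\ell^k|p|$ on $E$, with $\ell=Cn/R\ge1/r$.

Normalize $p$ so that $\max_{|z|\le2r}|p|=1$. The vector $Y=(\ell^{-j}p^{(j)})_{0\le j<k}$ satisfies $|Y'|\le\ell|Y|$ on $E$, and $|Y(r)|\le C$ by Cauchy's estimates. Each $z\in E$ is joined to $r$ within $E$ by a path of length at most $3|z|$. Gronwall's inequality gives
\begin{equation}\label{gr}
\log|p(z)|\le Cn|z|/R
\end{equation}
on $E$. For $|z|=R$ we have $|p(z)/p(R)|\le(1+2R/\delta(R))^n\le C^n$. So \eqref{gr} holds on the whole boundary of $O=B_R\setminus E$.

For $r\le\rho<R$, the circle of radius $\rho$ meets $O$ in an arc of angle $\Theta(\rho)=2\pi-\theta+\frac\theta2(\rho/R)^{1/4}$. Thus $\pi/\Theta(\rho)\ge\alpha'-C(\rho/R)^{1/4}$. Let $\omega$ be harmonic measure for $O$ at a point $z$ with $|z|\le40r$. The Carleman--Tsuji inequality \cite[Theorem III.67]{ts} gives, for $200r\le t\le R$,
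\[
\omega\{|\zeta|\ge t\}\le C\exp\Big(-\pi\int_{80r}^{t/2}\frac{d\rho}{\rho\,\Theta(\rho)}\Big)\le C(r/t)^{\alpha'} .
\]
The final bound is trivial for $t<200r$. Since $\alpha'<1$, we obtain
\[
\log|p(z)|\le\frac{Cn}R\int_0^R\omega\{|\zeta|\ge t\}\,dt\le Cn(r/R)^{\alpha'} .
\]
By \eqref{gr} this bound also holds on $E\cap B_{40r}$, hence on all of $B_{40r}$. Choose $z_0$ with $|z_0|\le2r$ and $|p(z_0)|=1$. Jensen's formula in the disc of radius $30r$ about $z_0$ gives $\nu(8r)\log3\le Cn(r/R)^{\alpha'}\le CnT^{-\alpha'/\alpha}$.
\end{proof}

\section{A critical point of high multiplicity}

In this section $\theta<\pi$. Take a chart at a corner of angle $\theta$, with the bisector along the positive axis. Let $V$ be the union of the two arcs in $\overline B_{100}$ that form this angle. We apply Section 2 with $V$ in place of $K$. There are two sectors, $S\ni1$ and $S'\ni-1$, with exponents $\alpha$ and $\alpha'$.

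We want zeros on $V$ for which $p'/p$ vanishes to high order at a point $r>0$. This is an equal-weight quadrature problem, a link familiar from the work of J.~Korevaar and J.~Meyers on the Faraday cage \cite{km}. We solve it with a criterion of D.~Kane, and include a short proof of the form that we need. Below, $\Var$ denotes total variation along $V$.

\begin{proposition}[{\cite[Proposition 20]{ka}}]\label{kane}
Let $\mathcal W$ be a finite-dimensional space of continuous real functions on $V$. Suppose that the set $\{u\in\mathcal W:u\le1\}$ is bounded and that its members satisfy $\Var u\le n$. Then there are $Z_1,\dots,Z_n\in V$ with $\sum_ju(Z_j)=0$ for all $u\in\mathcal W$.
\end{proposition}

\begin{proof}
For $u\ne0$ the hypotheses give $\max u>0$ and $\Var u\le n\max u$. Let $\mu_u$ be the probability measure on $V$ proportional to $e^u|dz|$. Let $Z_j(u)$ be its quantile of order $(j-\frac12)/n$ along $V$; it is continuous in $u$. Integration by parts gives
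\[
\frac1n\sum_ju(Z_j(u))\ge\int u\,d\mu_u-\frac{\Var u}{2n}\ge\int u\,d\mu_u-\frac12\max u .
\]
Fix an inner product on $\mathcal W$. As $t\to\infty$, $\int u\,d\mu_{tu}$ increases to $\max u$, uniformly on the unit sphere by Dini's theorem. So the right side above is positive on a large sphere. The continuous vector field $Y$ defined by $\langle Y(u),w\rangle=\sum_jw(Z_j(u))$ points outward on that sphere. By Brouwer's theorem it has a zero.
\end{proof}

Let $\mathcal R_{m,r}$ be the complex span of $(z-r)^{-1},\dots,(z-r)^{-m}$.

\begin{lemma}\label{rat}
There is $c_1>0$ with the following property. If $1\le m\le c_1r^{-\alpha}$, $F\in\mathcal R_{m,r}$ and $\Re F\le1$ on $V$, then
\[
|F|\le1\ \text{ on }\{|z|\ge1\},\qquad\Var\Re F\le Cmr^{-\alpha'} .
\]
\end{lemma}

\begin{proof}
For the first assertion, assume in addition that $|F|\le1$ on $\{|z|\ge1\}$. We show that then $|F|\le1/2$ there. This suffices: if the maximum $M$ of $|F|$ on that set exceeded $1$, the function $F/M$ would give a contradiction.

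By the maximum principle, $\Re F\le1$ in $S'$. Fix $q\in(\alpha',1)$ and put $b=|2-F|^q$. The function $\Re(2-F)^q$ is harmonic in $S'$, is at least $b\cos(q\pi/2)$, and is at most $3$ at $-1$. By \eqref{psi}, harmonic measure for $S'$ at $-1$ has density at least $c|\zeta|^{\alpha'-1}$ on $V\cap B_1$. Since $b\le3$ outside $B_1$, it follows that
\[
\int_{\partial S\cup\partial S'}b(\zeta)|\zeta|^{\alpha'-1}|d\zeta|\le C .
\]
Now $\kappa(\rho,|\zeta|)^{\alpha}\le\kappa(\rho,|\zeta|)^{\alpha'}\le(|\zeta|/\rho)^{\alpha'}$. So Lemma \ref{sector}(b) gives $[Pb]_\rho\le C\rho^{-\alpha'}$ in both sectors, for every $\rho\le1$. By subharmonicity, $b\le Pb$ in $S'$ and $b\,e^{-qmg(\cdot,r)}\le Pb$ in $S$.

By \eqref{psi} and \eqref{green}, $g(z,r)\le C(r/|z|)^\alpha$ for $Cr\le|z|\le4$. If $c_1$ is small in terms of $\rho$, then $r<\rho/4$ and $mg(z,r)\le1$ for $\rho/4<|z|<4\rho$. The mean of $b$ over this annulus is then at most $C\rho^{-\alpha'}$, with $C$ independent of $\rho$. Since $b$ is subharmonic there, $|F|\le C\rho^{-\alpha'/q}$ on $|z|=\rho$. The maximum principle for $zF(z)$ outside $B_\rho$ gives $|F|\le C\rho^{1-\alpha'/q}$ on $\{|z|\ge1\}$. Choose $\rho$ to make this at most $1/2$, and then choose $c_1$.

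We turn to the variation. By the first assertion, $1-\Re F$ is non-negative and harmonic in $S'$, and is at most $2$ at $-1$. Lemma \ref{sector}(a) and the mean value property give
\begin{equation}\label{harn}
1-\Re F(z)\le Cr^{-\alpha'}\qquad(z\in S',\ r/2\le|z|\le2r,\ \delta(z)\ge cr).
\end{equation}
Let $\sigma$ parametrize one side of $V$ as in the chart, and put $\xi=\sigma^{-1}(r)$. In $B_8$ write $F\circ\sigma=Q+Q_0$, where $Q$ is the principal part at $\xi$. Since $|F\circ\sigma|\le1$ for $2\le|w|\le8$, Cauchy's formula on $\partial B_8$ gives $|Q_0|,|Q_0'|\le2$ on $\overline B_4$. Hence $|Q|\le3$ for $|w|\ge4$. Because $\theta<\pi$ and $\sigma$ is close to a rotation, $\sigma([-4,4])\subset\overline{S'}$. It follows that $3-\Re Q\ge0$ on the whole real line.

The variable $(w-\bar\xi)/(w-\xi)$ maps the real line to the unit circle. In this variable $3-\Re Q$ is a non-negative trigonometric polynomial of degree at most $m$, with mean $3-\Re Q(\bar\xi)$. The point $\sigma(\bar\xi)/r$ is close to $e^{i\theta}$ or $e^{-i\theta}$, so \eqref{harn} bounds this mean by $Cr^{-\alpha'}$. Trigonometric polynomials $u$ of degree at most $m$ satisfy $\int|u'|\le m\int|u|$ \cite[Chapter X, Section 3]{z}. Hence the variation of $\Re F$ on $\sigma([0,4])$ is at most $Cmr^{-\alpha'}$. On the rest of this side $|F'|\le1$ by Cauchy's estimate. The other side is treated in the same way.
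\end{proof}

From now on in this section,
\begin{equation}\label{choice}
r=n^{-1/(\alpha+\alpha')},\qquad m=\lfloor\varepsilon N\rfloor,\qquad f_*(z)=|z|^s,
\end{equation}
so that $r^{-\alpha}=N$ and $mr^{-\alpha'}\le\varepsilon n$. Call $p$ \emph{$\varepsilon$-flat} if it has degree $n$, its zeros lie on $V$, and $\sum_jF(Z_j)=0$ for all $F\in\mathcal R_{m,r}$. The last condition says that $p'$ vanishes at $r$ to order at least $m$.

For any $p$ with zeros on $V$, Jensen's formula shows that the mean of $-\log|h|$ over $|z|=t$ is $\sum\log^+(|Z_j|/t)-\sum\log^+(|X_j|/t)$. This vanishes for $t\ge100$ by the Gauss--Lucas theorem. Integrating against $s^2t^{s-1}dt$ and using \eqref{triv}, we get
\begin{equation}\label{jen}
\begin{gathered}
\Lambda_p(f_*)=-\frac{s^2}{2\pi}\int_{B_{100}}|z|^{s-2}\log|h|\,d^2z,\\
\int_{B_{100}}|z|^{s-2}\log^+|h|\,d^2z\le C .
\end{gathered}
\end{equation}

\begin{lemma}\label{ext}
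For each sufficiently small $\varepsilon>0$ and all large $n$, $\varepsilon$-flat polynomials exist. Each of them satisfies
\[
\Lambda_p(f_*)\ge c_\varepsilon\int_r^1t^{s-\alpha-1}\,dt-C,\qquad\sum_jf_*(Z_j)\ge c_\varepsilon n,
\]
where $c_\varepsilon>0$ does not depend on $n$ or $p$.
\end{lemma}

\begin{proof}
Existence follows from Lemma \ref{rat} and Proposition \ref{kane} with $\mathcal W=\Re\mathcal R_{m,r}$. If $p$ is $\varepsilon$-flat, then $p^{(k)}$ vanishes at $r$ to order at least $m-k+1\ge m/2$. By Lemma \ref{dec}, \eqref{psi} and \eqref{green},
\begin{equation}\label{low}
-\log|h(z)|\ge\frac m2\,g(z,r)-U_S(z)\ge c\varepsilon\,\frac{\delta(z)}{|z|^{\alpha+1}}-U_S(z)
\end{equation}
for $z\in S$ with $r\le|z|\le1$. Since $[U_S]_t\le C$ for all $t\le1$, we have $\int_{S\cap B_1}|z|^{s-2}U_S\,d^2z\le C$. The first inequality now follows from \eqref{jen}.

For the second, use \eqref{low} with $k=1$, so that $h(z)=\frac1n\sum z/(z-Z_j)$. It gives a point $t\in(0,1)$, depending on $\varepsilon$ but not on $n$, at which $|h(t)|\le1/2$. Hence
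\[
\frac12\le|h(t)-1|\le\frac1{n\,\delta(t)}\sum_j|Z_j|,
\]
and H\"older's inequality completes the proof.
\end{proof}

\section{Proofs and concluding remarks}

\begin{proof}[Proof of Theorem \ref{t1}]
Taking $f=1$ gives $D_n\ge k$, and trivially $D_n\le2n$, so we may assume that $n$ is large. If $s\theta\le\pi$, then $\theta<\pi$ and Lemma \ref{ext} applies. The integral there has order $\log n$ if $s=\alpha$, and order $r^{s-\alpha}=N^{1-s/\alpha}=n^\gamma$ if $s<\alpha$. This proves the lower bounds and the last assertion.

For the upper bounds let $\|f\|_s\le1$. Only the values of $f$ on the convex hull of $K$ matter. By a fixed finite partition of unity, we may assume that $f$ is supported either in a small disc away from $K$, or in the disc $B_1$ of a chart. In the first case $|\Lambda_p(f)|\le C$ by \eqref{triv}, \eqref{L1} and Lemma \ref{flat}.

In the second case fix $\chi\in C_c^\infty(B_2)$ with $0\le\chi\le1$ and $\chi=1$ on $B_1$. Let $f_0$ be $\chi(2z)$ times the Taylor polynomial of $f$ at $0$, of degree one if $s>1$ and of degree zero if $s=1$. Then $\Delta f_0$ is bounded and supported in $1/2\le|z|\le1$, so $|\Lambda_p(f_0)|\le C$ by \eqref{A}. Write
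\[
f-f_0=\sum_{r=1,\frac12,\frac14,\dots}f_r,\qquad f_r=(f-f_0)\big(\chi(z/r)-\chi(2z/r)\big).
\]
Taylor's theorem gives $\|f_r(r\,\cdot)\|_s\le Cr^s$. If $s\theta>\pi$, then $s>\alpha\ge1$, and \eqref{comp} and \eqref{A} give $\sum|\Lambda_p(f_r)|\le C\sum r^{s-\alpha}\le C$.

Now let $s\theta\le\pi$, and put $T_r=\min(N,r^{-\alpha})$. We claim that
\begin{equation}\label{claim}
|\Lambda_p(f_r)|\le\begin{cases}Cr^sT_r,&s>1,\\ CrT_r\log(eN/T_r),&s=1.\end{cases}
\end{equation}
Let $r_*$ be the largest dyadic $r\le1$ with $A(r)>N$, and let $r_*=0$ if there is none. Since $A(1)\le C$, we have $r_*<1$.

If $r>r_*$, then $A(r)\le N$ and $A(r)\le CT_r$. Since $n=N^{1+\alpha'/\alpha}$, Lemma \ref{key} with $T=A(r)$ gives
\[
\nu(4r)/A(r)\le C\big(N/A(r)\big)^{1+\alpha'/\alpha}.
\]
So \eqref{claim} follows from \eqref{comp}, because $x\log(eN/x)$ increases on $(0,N]$.

Suppose next that $r\le r_*$. Lemma \ref{key} with $T=N$ gives $\nu(8r_*)\le CN$. By \eqref{A} and the choice of $r_*$, we have $A(r_*)\le CA(2r_*)\le CN$. Integrating $\log|h|$ against the Laplacian of $\chi(z/(2r_*))$ shows that $p^{(k)}$ has at most $\nu(4r_*)+CA(r_*)\le CN$ zeros in $B_{2r_*}$. Therefore $|\Lambda_p(f_r)|\le CN\sup|f_r|\le Cr^sN$. Moreover $N<A(r_*)\le Cr^{-\alpha}$, so $N\le CT_r$. This proves \eqref{claim}.

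Finally we sum \eqref{claim} over dyadic $r$. If $s<\alpha$, the terms decay geometrically on both sides of $r=N^{-1/\alpha}$, and the sum is at most $CN^{1-s/\alpha}=Cn^\gamma$. If $s=\alpha$, then $s>1$ and the sum is at most $C\log n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
At every point of $\Omega$, both $|L_n(f)-L_n^{(k)}(f)|$ and $|\bar L_n(f)-\bar L_n^{(k)}(f)|$ are at most $2\|f\|_sD_n/a_n$, which tends to zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
The exponent $\gamma$ decreases from $1$ to $0$ as $\theta$ runs over $(0,\pi/s)$, and it equals $1/2$ at $\theta_s$. So if $\theta>\theta_s$, then $D_n=o(\sqrt n)$ and the preceding proof applies. This includes the case $(s,\theta)=(1,\pi)$. Indeed, the upper bound used only that all sectors have opening at least $\theta$, so we may apply it with $\pi/2$ in place of $\theta$.

Let $\theta\le\theta_s$, so that $\gamma\ge1/2$. We use the notation \eqref{choice} and take $n$ large.

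\emph{Step 1: prescribing the statistic of the zeros.} Apply Lemma \ref{ext} with one fixed value $\varepsilon_0$. The empirical measure $\mu_+$ of the resulting zeros annihilates $\mathcal R_{m,r}$ whenever $\varepsilon\le\varepsilon_0$. It satisfies $\int f_*\,d\mu_+\ge5\eta$ for a constant $\eta>0$. Next take a fixed subarc of $V$ around the corner, so short that $f_*\le\eta$ on it. After a fixed dilation, Lemma \ref{rat} and Proposition \ref{kane} apply to this subarc. For small $\varepsilon$ they give a probability measure $\mu_-$ on $V$ which annihilates $\mathcal R_{m,r}$ and satisfies $\int f_*\,d\mu_-\le\eta$.

For $\tau\in[2\eta,4\eta]$, let $\mathcal W$ consist of the functions $u=\Re F+t(f_*-\tau)$ with $F\in\mathcal R_{m,r}$ and $t\in\mathbb R$. If $u\le1$ on $V$, integration against $\mu_\pm$ gives $|t|\le1/\eta$. Thus $\Re F\le C$ on $V$, with $C$ independent of $\varepsilon$ and $\tau$. By Lemma \ref{rat} these $u$ form a bounded set, and $\Var u\le C\varepsilon n+C$. Fix $\varepsilon$ so that this is at most $n$. Proposition \ref{kane} and Lemma \ref{ext} give an $\varepsilon$-flat polynomial $p_\tau$ with
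\[
\sum_jf_*(Z_j)=n\tau,\qquad\Lambda_{p_\tau}(f_*)\ge c\sqrt n .
\]

\emph{Step 2: moving $k$ zeros.} We use the idea, found in \cite{ow} for $k=1$, that a few random zeros destroy any large discrepancy. Let $q$ be $p_\tau$ with $k$ linear factors removed, and put $\tilde p=q\prod_{i=1}^k(z-b_i)$. Here the $b_i$ are independent and distributed by normalized arc length on $V$. Fix $z\in B_{100}\setminus V$. Since arc length has a continuous logarithmic potential, every complex affine function $l$ satisfies $\mathbf E\log|l(b_i)|\ge\log|l(z)|-C$. The quantity $\tilde p^{(k)}(z)/q(z)$ is affine in each $b_i$, and it equals $k!$ when all $b_i=z$. Integrating out the $b_i$ one at a time gives $\mathbf E\log|\tilde p^{(k)}(z)/q(z)|\ge-C$. So the function $h$ belonging to $\tilde p$ satisfies
\[
\mathbf E\log|h(z)|\ge k\log|z|-k\log n-C .
\]
By \eqref{jen}, $\mathbf E\Lambda_{\tilde p}(f_*)\le C\log n$, while $\Lambda_{\tilde p}(f_*)\ge-C$ always. We can therefore fix the $b_i$ so as to obtain a polynomial $\tilde p_\tau$ with $|\Lambda_{\tilde p_\tau}(f_*)|\le C\log n$.

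\emph{Step 3: the model.} Let $\xi_n$ be a sum of $n$ independent fair signs, and put $\tau=3\eta+\eta\xi_n/n$. Let $p_n$ be $p_\tau$ or $\tilde p_\tau$ according to an independent fair coin. In either case $\sum f_*(Z_j)=3\eta n+\eta\xi_n+O(1)$. Hence $\bar L_n(f_*)$ converges in law to $\eta\mathcal N$, where $\mathcal N$ is standard normal. On the other hand, $e_n=\mathbf E\Lambda_{p_n}(f_*)/\sqrt n\ge c>0$. When the coin selects $\tilde p_\tau$, we have
\[
\bar L_n^{(k)}(f_*)=\eta\xi_n/\sqrt n+e_n+o(1).
\]
Thus $\liminf_n\mathbf P\big(\bar L_n^{(k)}(f_*)>x\big)\ge\frac12\mathbf P(\eta\mathcal N>x-c)$ for every $x$. For large $x$ the right side exceeds $\mathbf P(\eta\mathcal N>x)$. So $\bar L_n^{(k)}(f_*)$ does not converge in law to $\eta\mathcal N$. Cutting off $f_*$ outside $\overline B_{100}$ changes none of these statistics.
\end{proof}

\begin{remark}
When $s\theta>\pi$, the proof uses \eqref{line}, \eqref{triv} and \eqref{L1} linearly and does not use Lemma \ref{key}. It then gives $k\le D_n\le Ck$ for all $k<n$, with $C$ independent of $k$. On such sets, central limit theorems at scale $\sqrt n$ pass to all derivatives of order $k=o(\sqrt n)$.
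\end{remark}

\begin{remark}
Assumption {\bf A2} cannot be dropped: for the unit circle, $z^n-1$ shows that $D_n\asymp n$. We have not determined the exact order of $D_n$ for cusps, for $(s,\theta)=(1,\pi)$, or for growing $k$ when $s\theta\le\pi$.
\end{remark}

\begin{remark}
Our argument is independent of the comparison identity in \cite{hc}. The derivation of that identity uses $\operatorname{Tr}e^{A+B}=\operatorname{Tr}(e^Ae^B)$, which fails for general non-commuting matrices.
\end{remark}

\end{document}
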